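\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pre}{\operatorname{pred}}
\newcommand{\suc}{\operatorname{succ}}

\title{Nielsen Graphs of Quadratic Word Equations\\ Have Polynomial Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A word equation is quadratic if no variable occurs in it more than twice.
Nielsen transformations turn such an equation into a finite directed graph,
and the equation is satisfiable exactly when the empty equation can be
reached. This graph was known to have polynomial diameter for regular
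equations (Day and Manea) and for quadratic equations with a linear side
(Yonemoto). We prove that its diameter, taken over reachable pairs, is
polynomial for every quadratic equation. In particular, every satisfiable
quadratic equation has an accepting path of polynomial length, which answers
a question of Yonemoto. It follows that every satisfiable quadratic system of
size $N$ has a solution of length $2^{N^{O(1)}}$, and that accepting paths
serve as NP certificates. Variables may be empty, and no constraints are
imposed on them. The proof reroutes every long path through copies of one
cycle on four variables. This cycle gives access to polynomially many normal
forms, up to an elementary abelian $2$-group of symmetries.
\end{abstract}

\section{Introduction}

Solving a word equation means substituting words for its variables so that
its two sides agree. Makanin proved the problem decidable~\cite{makanin}, and
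Plandowski placed it in PSPACE~\cite{plandowski}. Plandowski and Rytter
conjectured that shortest solutions have singly exponential length, and showed
that this would put the problem in NP~\cite{pr}.

For \emph{quadratic} equations, in which each variable occurs at most twice,
there is a much simpler procedure. One compares the first symbols of the two
sides and guesses which is a prefix of the other. These \emph{Nielsen
transformations} never lengthen a quadratic equation, so they generate a
finite graph. The graph can have exponentially many vertices, and the question
is how long its shortest paths can be.

\paragraph{Known bounds.}
Day and Manea proved a polynomial bound for regular equations, where no
variable occurs twice on a side~\cite{dm}. Yonemoto allowed repetitions on one
side~\cite{yonemoto}. With repetitions on both sides, Yonemoto's bound is
polynomial in the size and in the number of \emph{$R$-operations} on a given
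path. These are the transformations that compare two variables repeated on
opposite sides. That paper ends by asking whether every satisfiable quadratic
equation has an accepting path with polynomially many $R$-operations.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Equations of size $N$ & Distance to a reachable equation & Reference\\
\midrule
Regular & $O(N^{12})$ & \cite{dm}\\
Quadratic with a linear side & $O(N^{12})$ & \cite{yonemoto}\\
Quadratic, given a path with $r$ $R$-operations & $O((r+N)N^{11})$ & \cite{yonemoto}\\
\textbf{All quadratic equations} & $N^{O(1)}$ & \textbf{Theorem~\ref{thm:main}}\\
\bottomrule
\end{tabular}
\caption{Bounds on shortest Nielsen paths.}
\end{table}

\paragraph{Polynomial diameter and short solutions.}
We answer this question, and we do so for every reachable target. Let $d(E,F)$
be the least number of transformations leading from $E$ to $F$.

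\begin{theorem}\label{thm:main}
There is a polynomial $P$, independent of the alphabet, such that
$d(E,F)\le P(|E|)$ for every quadratic word equation $E$ and every equation
$F$ reachable from $E$.
\end{theorem}

A system of equations is quadratic if each variable occurs at most twice in
the whole system. Its size is its total number of symbols. Throughout,
variables may be empty and carry no constraints.

\begin{corollary}\label{cor:main}
Every satisfiable quadratic system of size $N$ is reduced to the empty system
by $N^{O(1)}$ Nielsen transformations, and has a solution of length
$2^{N^{O(1)}}$. Hence satisfiability of quadratic equations and systems is
NP-complete.
\end{corollary}

The length bound is the quadratic case of the conjecture of Plandowski and
Rytter. NP-hardness is due to Robson and Diekert~\cite{rd}. The degree of $P$
given by our proof is large, and we do not try to optimize it.

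\paragraph{Why this works although both sides have repetitions.}
With a linear side, a potential bounds the number of transformations that
extend a repeated variable. In general no such potential exists, because the
equation $xaaw=wbbx$, in four variables, lies on a cycle that contains
$R$-operations. We make use of this cycle. First, every long stretch of a
shortest path can be rerouted, at polynomial cost, through an equation in
which the cycle can be run. Second, the cycle allows us to remove repetitions
\emph{reversibly}, until at most $25$ repeated variables remain. Third, the
resulting equations fall into polynomially many classes of polynomial
diameter, up to commuting reflections. A linear dependence among these
reflections then gives a shortcut in any path that is too long.

\paragraph{Related work.}
Day, Manea, and Nowotka bounded the shortest solutions of some other
subclasses of quadratic equations~\cite{dmn}. Lysenok and Myasnikov proved a
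polynomial bound for quadratic equations in free groups~\cite{lym}, where
solutions need not be positive words.

Several of our tools come from surface dynamics. On regular equations, Nielsen
transformations are Rauzy induction~\cite{rauzy}. Repeated variables lead to
the linear involutions on non-orientable surfaces studied by Danthony and
Nogueira~\cite{dn}. We use the classification of Rauzy classes by Kontsevich
and Zorich~\cite{kz} and Boissy~\cite{b1,b2} as a black box, and likewise
Yonemoto's theorem. The halving argument in Lemma~\ref{lem:diagram} is in the
spirit of Agol, Hass, and Thurston~\cite{aht}. The flips of
Section~\ref{sec:types} are modeled on wall-crossings for strip decompositions
of flat surfaces~\cite{hkk}.

\paragraph{Organization.}
Section~\ref{sec:prelim} introduces the notation and the cited results.
Section~\ref{sec:main} states three lemmas, deduces the main results, and
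proves the shortest of the three. Sections~\ref{sec:reroute}
and~\ref{sec:types} prove the other two. Section~\ref{sec:end} lists open
questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Word equations and Nielsen transformations}
An equation $E=(U,V)$ is a pair of words over constants and variables. Its
size is $|E|=|U|+|V|$. We call $U$ the \emph{top} and $V$ the \emph{bottom},
and their first symbols the \emph{heads}. A variable of a quadratic equation
is \emph{shared} if it occurs on both sides, and \emph{repeated} if it occurs
twice on one side. A side is \emph{linear} if no variable is repeated on it.
We write $\poly(N)$ for a quantity bounded by an absolute polynomial in $N$.

We use the three transformations of~\cite{lm,yonemoto}. \emph{Erasure}
substitutes $\eps$ for a variable that is a head. \emph{Cancellation} deletes
two equal heads. If the heads are a variable $x$ and a symbol $t\ne x$,
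\emph{prefix extension} substitutes $tx$ for $x$ and cancels the leading $t$.
These rules preserve quadraticity and do not increase the size. A quadratic
equation is satisfiable if and only if it has an \emph{accepting} path, that
is, a path to $(\eps,\eps)$~\cite{lm}.

\begin{theorem}[Yonemoto {\cite[Theorem~1 and Section~3]{yonemoto}}]\label{thm:linear}
If a side of a quadratic equation $E$ is linear, it stays linear along every
path, and $d(E,F)=O(|E|^{12})$ for every $F$ reachable from $E$.
\end{theorem}

\subsection{Moves, labels, and steps}\label{sec:moves}
If $u$ is an occurrence of a variable that occurs twice, $\bar u$ denotes the
other occurrence. The transformations that preserve the size are the prefix
extensions of such variables. In one of these, a head $x$ \emph{takes} the
other head $t$: the occurrence $t$ is removed and put immediately before
$\bar x$. We call this a \emph{left move} with \emph{winner} $x$. In a
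\emph{right move}, the last symbol $x$ of one side takes the last symbol
$t\ne x$ of the other and puts it immediately after $\bar x$. Right moves are
an auxiliary device and do not count as paths in the definition of $d$.

Moves with a repeated winner shorten the opposite side. Left moves with a
shared winner $x$ rotate the word before $\bar x$, and are undone by
completing the rotation. The same holds for right moves and the word after
$\bar x$. So consecutive moves of one kind with one winner can be replaced by
a \emph{sweep}, in which no occurrence is taken twice.

An equation is \emph{paired} if each of its variables occurs exactly twice and
each of its constants exactly once. A paired equation is \emph{labeled} if
each side alternates variables and constants, beginning and ending with a
variable. Its constants are then called \emph{labels}. A \emph{step} consists
of two moves in which the winner takes a variable and then the adjacent label.
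A path between labeled equations of the same size consists of left steps,
since a label cannot win.

A sequence of steps remains valid when the labels are replaced by arbitrary
words, each step becoming a sweep. Conversely, suppose that both heads of an
equation belong to a set $Y$ of variables that occur twice. The
\emph{subequation on $Y$} is obtained by treating the words between
consecutive occurrences of $Y$-variables as labels, and ignoring what follows
the last such occurrence on each side. We call these words its \emph{gaps}.
If only one head is a variable occurring twice, that head must win the next
move. This gives the following decomposition.
\begin{itemize}
\item[(D)] Every sequence of left moves consists of an initial part with one
winner, a sequence of left steps of the subequation on all variables occurring
twice, and a final part with one winner.
\end{itemize}

The \emph{core} of a labeled equation is the shortest pair of nonempty
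prefixes of its sides that contains both occurrences of each of its variables.
The equation is \emph{irreducible} if it equals its core. Undoing a left step
turns such a pair of prefixes into another with the same variables. Hence
\emph{the set of core variables can only grow under left steps}.

\subsection{Links and Rauzy classes}
A labeled equation is \emph{clean} if its two heads are distinct and its two
last variables are distinct. Steps preserve this property. Two clean equations
are \emph{compatible} if they have the same labels, each label follows the
same variable in both, and they have the same last variable on each side. Left
steps lead to compatible equations.

The \emph{start link} of a variable joins the labels before its two
occurrences, and its \emph{end link} joins the labels after them. The two
heads $x,y$ have instead one common start link, the \emph{head link}, joining
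the labels before $\bar x$ and $\bar y$. Similarly, the two last variables have
one common end link, the \emph{tail link}. Every label lies on one start link
and one end link, so the links form disjoint alternating \emph{cycles}.

\emph{Steps preserve the start links and the end links}, as sets of pairs of
labels. Indeed, let $x$ take $y$ by a left step. No end link changes. The old
head link becomes the start link of $y$, and the old start link of the new
head becomes the head link. If the new head is an occurrence of $y$, the head
link is unchanged. Right steps are symmetric.

\begin{theorem}[Kontsevich--Zorich, Boissy]\label{thm:rauzy}
Consider mutually compatible, irreducible, clean equations of size $N$ in
which all variables are shared. Suppose that they have the same links, and
that each label lies on the same side in all of them. Then they fall into at
most $3N$ classes under reachability by left steps.
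\end{theorem}

Here is the translation from the cited statements. Without their labels, and
read backwards, these equations are irreducible labeled permutations, and the
classes are labeled Rauzy classes. A cycle of $2(k+1)$ labels corresponds to a
singularity of degree $k\ge0$, and the cycle of the tail link to the marked
singularity. A stratum has at most three components~\cite{kz}. A reduced Rauzy
class is determined by the component and the marked
degree~\cite[Corollary~B]{b1}. So at most three reduced classes $R$ occur.

Let there be $n_i$ singularities of degree $k_i$, and let the marked one have
index $i=1$. Each member of $R$ has exactly
\[
 z=\frac{\prod_i n_i!\,(k_i+1)^{n_i}}{n_1(k_1+1)}
\]
labelings with the prescribed links and last variables. By
\cite[Theorem~1.1]{b2}, a labeled class over $R$ has $\eta z|R|$ members, where
$\eta\in\{1,1/2,1/g\}$ and $g\le N$ is the genus. Thus at most $N$ of our
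classes lie over $R$.

\section{Proof of the main theorem}\label{sec:main}

\subsection{Proof outline}
Call a paired equation \emph{good} if it has the form
\[
 xAwU'=wBxV',
\]
where $x,w$ are variables, some variable $a$ occurs twice in $A$, and some
variable $b$ occurs twice in $B$. Call it \emph{standard} if moreover $U'$ and
$V'$ are empty. In the next three lemmas, $N$ is the size of the equations.

\begin{lemma}[Rerouting]\label{lem:reroute}
There is a polynomial $q$ with the following property. If $H,H'$ are clean,
$H'$ is reachable from $H$ by left steps, and $k=d(H,H')\ge q(N)$, then some
good clean equation $G$ satisfies $d(H,G)+d(G,H')\le\poly(N+k)$.
\end{lemma}

\begin{lemma}[Growth]\label{lem:growth}
For every good irreducible clean equation $G$ there is a standard clean
equation $S$ with $d(G,S)+d(S,G)=O(N^2)$.
\end{lemma}

The \emph{family} of a clean equation consists of all clean equations that are
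compatible with it and have the same links. For each cycle other than that of
the tail link, number its labels consecutively modulo its length and fix the
\emph{reflection} $i\mapsto1-i$. It preserves both kinds of links. The
reflections generate an elementary abelian $2$-group $\mathcal G$ of rank at
most $N$. This group acts on the family: permute the labels, and rename the
variables so that each label again follows its own variable. The renaming
exists because end links are preserved. Since the action only renames symbols,
it preserves $d$.

\begin{lemma}[Types]\label{lem:types}
To each standard equation $S$ in a family one can assign one of $\poly(N)$
types and an element $g_S\in\mathcal G$, so that
$d(g_SS,\,g_{S'}S')\le\poly(N)$ whenever $S$ and $S'$ have the same type.
\end{lemma}

We prove Lemma~\ref{lem:growth} in Subsection~\ref{sec:cycle},
Lemma~\ref{lem:reroute} in Section~\ref{sec:reroute}, and
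Lemma~\ref{lem:types} in Section~\ref{sec:types}. We first derive the main
results from them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $H_0\to\dots\to H_T$ be a shortest path between irreducible clean
equations of size $N$. For even $t$, the equations $H_t$ are irreducible and
belong to one family. We may take $q=q(N)$ even. By Lemmas~\ref{lem:reroute}
and~\ref{lem:growth} there is $D=\poly(N)$ such that, for each even
$t\le T-q$, some standard $S$ in the family satisfies
\[
 d(H_t,S)\le D,\qquad d(S,H_{t+q})\le D.
\]
Enlarge $D$ so that it also bounds the distance in Lemma~\ref{lem:types}. Let
$M$ be the least even integer greater than $q+2(N+2)D$.

Suppose that $T$ exceeds $(N+2)M$ times the number of types. Then there are
multiples $t_0<\dots<t_{N+1}$ of $M$ whose standard equations
$S_0,\dots,S_{N+1}$ have the same type. Put $h_j=g_{S_{j-1}}g_{S_j}$. For
$1\le j\le N+1$,
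\[
 d(S_{j-1},S_j)\le t_j-t_{j-1}+2D,\qquad d(S_{j-1},h_jS_j)\le D.
\]
As $\mathcal G$ has rank at most $N$, there is a nonempty set $I$ with
$\prod_{j\in I}h_j=1$. Start at $S_0$. Having reached $gS_{j-1}$, go to $gS_j$
if $j\notin I$, and to $gh_jS_j$ if $j\in I$. This ends at $S_{N+1}$, so
\[
 d(H_{t_0},H_{t_{N+1}+q})\le t_{N+1}-t_0-M+2(N+2)D<t_{N+1}-t_0.
\]
This contradicts the choice of the path. Hence $T\le\poly(N)$.

Now take any path from a quadratic equation $E$ of size $N$ to $F$. At most
$N$ of its edges decrease the size, so it suffices to shorten a sequence of
left moves. By (D), it suffices to shorten a sequence of left steps between
labeled equations of size at most $2N$. At most $N$ of these steps enlarge the
core. Between them, all steps take place inside the core, which is
irreducible, and the rest of the equation is untouched. If there is any such
step, the heads are distinct. If the last variables of the core are distinct
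too, the first part of the proof applies. Otherwise irreducibility forces one
side of the core to be a single variable, and only a rotation is possible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply the rules to the first nonempty equation, and perform each substitution
in the whole system. As for one equation, the total size never grows, and a
solution guides the process to the empty system~\cite{rd}. While a given
equation is first, at most $N$ transformations shorten it. Between these, only
variables with both occurrences in that equation are extended, so the other
equations do not change. Theorem~\ref{thm:main} therefore replaces each such
segment by one of length $\poly(N)$.

Read backwards, the resulting sequence constructs a solution. Each
transformation at most doubles the greatest length of the image of a symbol,
which gives the length bound. The sequence is also a certificate that can be
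checked in polynomial time, and NP-hardness is proved in~\cite{rd}.
\end{proof}

\subsection{A cycle on four variables}\label{sec:cycle}
Let $x,w,a,b$ be variables. The following left moves form a cycle. The winner
is shown above each arrow.
\begin{equation}\label{eq:cycle}
\begin{aligned}
 (xaaw,wbbx)&\xrightarrow{x}(xaaw,bbwx)\xrightarrow{x}(xaaw,bwbx)
 \xrightarrow{b}(aaw,bwxbx)\\
 &\xrightarrow{a}(abaw,wxbx)\xrightarrow{w}(baaw,wxbx)
 \xrightarrow{b}(baaw,xwbx)\\
 &\xrightarrow{x}(aaw,xwbbx)\xrightarrow{a}(axaw,wbbx)
 \xrightarrow{w}(xaaw,wbbx).
\end{aligned}
\end{equation}
Every occurrence returns to its own position, and the two last occurrences
never move. So if a subequation lies on this cycle, the whole equation lies on
a cycle of $O(N)$ left moves. The same holds with the sides exchanged. We will
enter the cycle at its sixth equation, $(baaw,wxbx)$.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
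Let $G=(xAwU',wBxV')$ with $U'V'\ne\eps$. By irreducibility, some variable $s$
has one occurrence in $A$ or $B$ and the other in $U'$ or $V'$. By symmetry,
assume that the latter is in $V'$.

If $s$ occurs in $A$, let $w$ rotate $xA$ until $s$ is the top head. If $s$
occurs in $B$, the subequation on $x,a,w,s$ is $(xaaw,wsxs)$. Up to renaming
this is the sixth equation of~\eqref{eq:cycle}, and we follow the cycle to
$(saaw,wxxs)$. In both cases we obtain a good equation with heads $s,w$, in
which $U'$ is unchanged and $V'$ is shorter. The passage takes $O(N)$ moves and
can be undone in $O(N)$ moves. Irreducibility is preserved, so after at most
$N$ repetitions the equation is standard.
\end{proof}

\section{Rerouting a long path}\label{sec:reroute}

We encode a path by integer weights. When the weights are large and cannot be
decreased, we find a copy of $xaaw=wbbx$ using moves at both ends. We then
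change the weights so that left moves alone meet such a copy.

\subsection{Weights}
A \emph{weighting} $\lambda$ of a paired equation assigns a positive integer to
each variable and $1$ to each constant. We extend it additively to words. Draw
each occurrence of a symbol $s$ as $\lambda(s)$ consecutive \emph{ports}, so
that the sides become two rows. For each variable, join the $i$th ports of its
two occurrences by a \emph{wire}.

The weighting is \emph{balanced}, of \emph{length} $L$, if both rows have $L$
ports. We then join the $j$th ports of the two rows by an edge, the $j$th
\emph{column}. Wires and columns form disjoint paths and cycles. The paths pair
up the constants, and we call this pairing the \emph{matching}. A balanced
weighting is \emph{minimal} if no other balanced weighting with the same
matching is pointwise at most it. To \emph{remove} a column is to delete its
ports and shortcut the path or cycle through it. A constant on that column
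moves to the next port of its path, if there is one.

Let the heads be $s,t$ with $\lambda(s)\ge\lambda(t)$. A \emph{left trim}
removes the first $\lambda(t)$ columns. Its effect on the equation is as
follows.
\begin{enumerate}
\item[(a)] If $\lambda(s)>\lambda(t)$, then $s$ takes $t$, and $\lambda(s)$
decreases by $\lambda(t)$.
\item[(b)] If the weights are equal, $s\ne t$, and one head, say $s$, is a
variable, then $s$ takes $t$ and is erased.
\item[(c)] Otherwise both heads are deleted.
\end{enumerate}
\emph{Right trims} are symmetric.

Any weighting of the new equation can be \emph{pulled back} to the old one. In
(a), add the weight of $t$ to that of $s$. In (b), give $s$ the weight of $t$.
In (c), keep the old weights of the heads. Pulling back is monotone and
injective, and it preserves balance and equality of matchings. Hence trims
preserve minimality. We can also pull back along any move, viewed as a trim of
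kind (a). Pulling back along (b), or along a whole sweep, at most doubles the
length, because the symbols taken all lie on one side of the new equation.

Finally, if a weighting of $(wU,V_1wV_2)$ is minimal, then
\begin{equation}\label{eq:twist}
 \lambda(w)\le\max\{1,\lambda(V_1)\}.
\end{equation}
Otherwise we could subtract $\lambda(V_1)$ from $\lambda(w)$, which amounts to
a full rotation of $V_1$, or set $\lambda(w)=1$ if $V_1$ is empty.

\subsection{Long minimal weightings}

\begin{lemma}\label{lem:linearweight}
A minimal weighting of a paired equation of size $N$ with a linear side has
length at most $2^{\poly(N)}$.
\end{lemma}
\begin{proof}
We first claim the following, for paired equations with a linear side, $k$
variables, and $c$ constants. The matching of any balanced weighting is also
the matching of one of length at most $2^{\poly(k)}(c+1)$.

Use induction on $k$, the case $k=0$ being clear. Trim from the left until a
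variable is deleted. The trims consist of deletions of constants, then left
moves, then the deletion of the variable. By (D) and Theorem~\ref{thm:linear},
the moves can be replaced by $O(k^{12})$ sweeps with the same endpoints. The
last equation still has a linear side. Apply induction to it and pull back
along the shortened sequence, giving weight $1$ to a variable deleted by (c).
This multiplies the bound by $2^{O(k^{12})}$, which proves the claim.

Now let $\lambda_1\le\dots\le\lambda_k$ be the weights of the variables in a
minimal weighting, and let $0\le j<k$. Replace every port of the first $j$
variables by a new constant. There are then
$c\le N+2(\lambda_1+\dots+\lambda_j)$ constants. The claim gives new weights for
the other variables with the same matching. Restoring the wires of the first
$j$ variables, we obtain the original matching. Minimality therefore forces
$\lambda_{j+1}\le2^{\poly(N)}(c+1)$, and the lemma follows by induction on $j$.
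\end{proof}

Call an equation \emph{mixed} if it has a shared variable, a variable repeated
on the top, and a variable repeated on the bottom.

\begin{lemma}\label{lem:find}
There is a polynomial $p$ such that every minimal weighting of a paired
equation of size at most $N$, of length greater than $2^{p(N)}$, can be trimmed
from the left and right to an equation $wU=Vw$ or $Uw=wV$ with $(U,V)$ mixed.
\end{lemma}
\begin{proof}
Call a shared variable $w$ a \emph{cut} if no variable has an occurrence
before $w$ and an occurrence after $w$, each being compared with the
occurrence of $w$ on its own side. Suppose that $w$ is a cut after a left move
in which $x$ takes $t$. Then $w\ne t$, since otherwise $x$ would precede $w$
and $\bar x$ would follow it. Moreover, $t$ now precedes $w$, as it did before
the move. So $w$ was already a cut. By symmetry, no move of either kind creates
a cut, and a cut that is taken ceases to be one.

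We proceed in rounds. Suppose that a round starts with length $L>N^2$. Some
variable $x$ has weight at least $L/N$. Trim from the left until $x$ is a head.
Until then its weight and sides do not change. If $x$ is repeated, its columns
are removed in at most $N$ further trims. At one of these, both heads weigh at
least $L/N^2$, so both are variables. If neither is shared, this trim makes
one of them shared without changing its weight, and we trim until that
variable is a head again. In every case we reach a shared head $w$ of weight
at least $L/N^2$.

By symmetry, let the equation be $(wU,V_1wV_2)$. By~\eqref{eq:twist},
$\lambda(V_1)\ge L/N^2$. Trim from the right until $V_2$ is empty. These trims
do not change the weight of the word before $\bar w$, so we reach $wU=Vw$ with
$\lambda(V)\ge L/N^2$. If $(U,V)$ is mixed, we are done. If $L/N^2$ exceeds the
bound of Lemma~\ref{lem:linearweight}, neither side is linear. So the only
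other possibility is that $(U,V)$ has no shared variable, and then $w$ is a
cut. In that case we trim from the left until $w$ is taken or the size
decreases. This ends the round, with length at least $L/(2N^2)$.

Each round decreases the size or, failing that, the number of cuts. There are
thus at most $(N+1)^2$ rounds. It suffices to choose $2^{p(N)}$ larger than
$(2N^2)^{(N+1)^2+1}$ times the bound of Lemma~\ref{lem:linearweight}.
\end{proof}

\subsection{Diagrams}
A \emph{diagram} of a clean equation $H$ consists of a weighting, not
necessarily balanced, and a number $L$ not exceeding the length of either row.
Only the first $L$ columns are drawn, and the ports beyond them are
\emph{free}. The diagram \emph{yields} a compatible equation $H'$ if removing
all its columns leaves the rows, wires, and constants of $H'$ with unit
weights. Given $k$ left moves from $H$ to $H'$, pulling back the unit weights
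gives a diagram that yields $H'$ and has $L\le2^kN$. Here is the converse.

\begin{lemma}\label{lem:diagram}
Suppose that a diagram of $H$ with $L$ columns yields $H'$. Then left trims
exhaust its columns, and they form a sequence of left moves from $H$ to $H'$.
The distance from any equation in this sequence to any later one is
$O(N^3\log(L+N))$.
\end{lemma}
\begin{proof}
Trim as long as the lighter head lies within the remaining columns. Suppose
that columns remain when we stop. Then both heads are variables of weight at
least $2$ that extend beyond the columns. If they are distinct, the other
occurrence of either head gives two adjacent free ports, which remain wired
when the columns are removed. If they are equal, the first free ports of the
two rows are wired together. Neither happens in the clean equation $H'$.

So the columns are exhausted. The final equation has the ports and wires of
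$H'$, and hence it is $H'$ up to renaming, with unit weights. Its size is that
of $H$, so all trims were moves. Labels stay behind their variables under left
steps, so the renaming is trivial.

Group the moves into maximal phases with one winner. Each phase can be
replaced by at most $N$ moves. Let $\beta_i$ be the weight of the $i$th winner
at the end of its phase. The next winner begins by taking it, and so loses
weight at least $\beta_i$. Therefore either the weight of the next winner is
at least halved, or $\beta_{i+1}>\beta_i$. Weights never increase, so the
second alternative cannot occur $N$ times in succession. There are at most
$N\log_2(L+N)$ halvings, and thus $O(N^2\log(L+N))$ phases.
\end{proof}

The \emph{closure} of a diagram is formed by deleting the free ports and
turning each remaining port that was wired to one of them into a new constant.
This cuts the same suffix off both occurrences of a variable. So the closure is
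a paired equation with a balanced weighting of length $L$. If the diagram
yields $H'$, it has $N$ free ports, and the closure has size at most $2N$. Any
balanced weighting of the closure with the same matching gives, on reattaching
the free ports, another diagram of $H$ that yields $H'$.

\subsection{Proof of Lemma~\ref{lem:reroute}}
Take a diagram that yields $H'$ and has at most $2^kN$ columns. Let $K$ be its
closure. Replace the weighting of $K$ by a minimal one below it with the same
matching, and let $L$ be its length. By Lemma~\ref{lem:diagram},
$k=O(N^3\log(L+N))$. For a suitable polynomial $q$, this gives $L>2^{p(2N)}$.
Lemma~\ref{lem:find} then trims $K$ to an equation $Z$ of the form stated
there.

We will choose $O(N)$ further moves from $Z$, each group of which is a rotation
or an arc of~\eqref{eq:cycle}. Completing these in reverse order gives a closed
walk of $O(N)$ moves at $Z$. Pull the weights of $Z$ back along this walk, and
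then back to $K$. The new weighting of $K$ has the same matching, and its trims
can follow the chosen moves. The weights of $Z$ have grown by a factor of at
most $2^{O(N)}L$, so the new length is at most $2^{O(N)}L^2$. By
Lemma~\ref{lem:diagram}, it suffices to choose the moves so that the left trims
of the new diagram of $H$ pass through a good equation.

\paragraph{Floors.}
At any stage of trimming $K$, the remaining columns form an interval $J$. The
wires of a variable $e$ stand for $\lambda(e)$ parallel paths in the graph of
$K$. These paths cross the removed columns in \emph{floors} of $e$. A floor is
an interval of $\lambda(e)$ columns, the $i$th of which is crossed by the $i$th
path, all in the same direction. This follows by induction on the trims. When
$e$ takes $t$ by a left move, each floor of $e$ splits into a floor of $t$
followed by a floor of $e$, and a new floor of $t$ appears just left of $J$.
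Right moves are symmetric, and in a trim of kind (b) the floors of $s$ become
floors of $t$. The order of the floors depends only on the sequence of trims.

\paragraph{Choosing the moves.}
Two rotations turn $Z$ into a standard equation $xAw=wBx$, with $a$ repeated in
$A$ and $b$ repeated in $B$. If none of $x,w,a,b$ has a floor to the right of
$J$, stop and put $J^*=J$. Otherwise let $e\in\{x,w,a,b\}$ own the rightmost
such floor.

We can arrange that $e$ is the last variable of a side. Suppose, by symmetry,
that $e=a$. Let $x$ take, by right moves, the part of the top after the first
$a$. The subequation becomes $(xawa,wbbx)$. With the sides exchanged and the
variables renamed, this is the sixth equation of~\eqref{eq:cycle}. Following
the cycle gives a standard equation on the same four variables whose top ends
with $a$. By the rules for floors, the rightmost floor of the four variables
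still belongs to $a$.

After renaming, and by symmetry, we may thus assume that $e=w$. Let $J^*$ be
the rightmost floor of $w$. Finally, let $w$ take the whole word $xA$ once. The
equation is unchanged. The new interval $J$ consists of the columns of the top
occurrence of $w$ before this rotation. So the path leaving the top port of the
$i$th column of $J$ crosses the $i$th column of $J^*$ before it returns to $J$.
Call this initial segment $\pi_i$. The segments $\pi_i$ are disjoint and
parallel, and they avoid all columns to the right of $J^*$.

\paragraph{Transferring the pattern to $J^*$.}
Consider the path represented by a wire of $x$, $w$, $a$, or $b$. It avoids the
columns to the right of $J^*$, and it meets $J^*$ only in segments $\pi_i$ at
its ends. At an end that is the top port of column $i$, cut off $\pi_i$
together with its column in $J^*$. At an end that is the bottom port of column
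$i$, prolong the path through that column and along $\pi_i$ up to $J^*$. We
obtain a path between two ports of $J^*$ that crosses only columns to the left
of $J^*$.

Thus, after removing the columns to the left of $J^*$, the wires of the four
variables reappear on $J^*$, possibly with the rows exchanged. This is also
true when $J^*=J$. In particular, the new diagram of $H$ then has the following
four wires:
\begin{itemize}
\item one from the first top port to a bottom port $v$;
\item one from the first bottom port to a top port $u$;
\item one with both ends on the top before $u$;
\item one with both ends on the bottom before $v$.
\end{itemize}

Trim this diagram from the left, and let $G$ be the last equation reached
before a column of $J^*$ is removed. Some number $j\ge0$ of columns remain
before $J^*$, and both heads of $G$ weigh more than $j$. The first two wires
above are therefore the $(j+1)$st wires of the heads, so the heads are shared
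variables. Removing the $j$ columns merges the first $j$ wires of the two heads
into wires between different rows, and changes no other wire. Hence the last
two wires above belong to repeated variables of $G$. Their positions show that
$G$ is good. Since both its heads are variables, $G$ is reached by whole steps
and is clean. \qed

\section{The types of standard equations}\label{sec:types}

We first show that right steps may be used between standard equations. We then
use steps at both ends to remove almost all repeated variables, and count the
equations that remain.

\subsection{Steps at both ends}

\begin{lemma}\label{lem:twosided}
Let $S,S'$ be compatible standard clean equations. If $k$ left and right steps
lead from $S$ to $S'$, up to renaming the variables, then
$d(S,S')\le\poly(N+k)$.
\end{lemma}
\begin{proof}
Write $S'=(xAw,wBx)$. Pull the unit weights back along full rotations by $w$,
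$x$, and $w$. This gives a diagram of $S'$ that yields $S'$. Its free ports in
each row form a proper suffix of the last occurrence in that row. Its closure
is therefore $S'$ with the two labels after the heads replaced by longer words
of constants.

By compatibility, the same two labels follow the heads of $S$. Make the same
replacement there. The $k$ steps become sweeps, and we pull the weights back
along them. The resulting weighting has the same matching and length
$2^{\poly(N+k)}$. Reattaching the free ports gives a diagram of $S$ that yields
$S'$. Now apply Lemma~\ref{lem:diagram}.
\end{proof}

A \emph{cyclic equation} $Z=[U;V]$ is a pair of nonempty cyclic words that
alternate variables and labels, with each variable occurring twice and each
label once. Its links, cycles, and subequations are defined as before, with no
need for head or tail links. We write $Z-y$ for the subequation on all
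variables except $y$.

The \emph{representatives} of $Z$ are the clean equations $Uw=wV$ and $wU=Vw$,
where $w$ is an auxiliary variable and $U,V$ are cut open at suitable places.
They have the same links as $Z$. Rotations by $w$ join all representatives of
the same form. If $x$ is shared in $Z$, there is a representative $xAw=wBx$ of
the first form, and exchanging the names $x,w$ turns it into one of the second.
All our cyclic equations have a shared variable, so any two representatives
are joined by $O(N)$ steps, up to renaming. We say that $Z$ \emph{leads to}
$Z'$ if left and right steps turn a representative of $Z$ into one of $Z'$, up
to renaming the variables. Labels are never renamed, so links are preserved.

\subsection{Flips}
Suppose that the two occurrences of a variable $y$ lie in factors $y\alpha n$
and $p\beta y$, where $\alpha,\beta$ are labels and $n,p$ are occurrences of
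variables other than $y$. The corresponding \emph{flip at $y$} deletes
$y\alpha$ and $\beta y$, and makes the replacements
\[
 \bar n\ \longmapsto\ y\beta\bar n,\qquad \bar p\ \longmapsto\ \bar p\alpha y.
\]
We say that $y$ \emph{crosses} $n$ and $p$. The following properties are
immediate from the definition.
\begin{enumerate}
\item[(F1)] The inverse of a flip at $y$ is a flip at $y$.
\item[(F2)] The variables $y$ and $n$ exchange start links, and $y$ and $p$
exchange end links.
\item[(F3)] The variable $y$ changes from shared to repeated, or conversely,
exactly when one of $n,p$ is shared and the other is repeated. No other
variable changes sides.
\end{enumerate}

\begin{lemma}\label{lem:flip}
Let $Z'$ be obtained from $Z$ by a flip at $y$. If $y$ is shared in $Z$, or if
$Z-y$ is mixed, then $Z$ leads to $Z'$ in $O(N)$ steps.
\end{lemma}
\begin{proof}
First let $y$ be shared. By symmetry, assume that $y\alpha n$ is on the top.
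Choose a representative $Uw=wV$ of the shape
\begin{equation}\label{eq:shape}
 (y\alpha nU',\ V_1p\beta yV_2),\qquad V_1\ne\eps.
\end{equation}
If $\bar p=n$, exchanging the names $y,p$ performs the flip. Otherwise let $y$
take $V_1$, let $p$ take $y\alpha$, and let $n$ take $p\beta$. After exchanging
the names $y,p$, the result is $(nU',V_1pV_2)$ with $\bar n$ replaced by
$y\beta\bar n$ and $\bar p$ by $\bar p\alpha y$. This represents $Z'$. The
computation applies to any equation of the shape~\eqref{eq:shape}.

Now let $y$ be repeated, say on the top, and let $K=Z-y$ be mixed. Both $Z$ and
$Z'$ are obtained by filling the gaps of $K$ with words. The flip deletes
$y\alpha$ from the end of one gap and appends $y\beta$ to the gap joined to it
by a start link. It deletes $\beta y$ from the beginning of one gap and
prepends $\alpha y$ to the gap joined to it by an end link. This description
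uses only the links of $K$. We may therefore replace $K$ by any cyclic equation
that it leads to, and that leads back to it, in $O(N)$ steps.

Choose in $K$ a shared variable $x$, a variable $a$ repeated on the top, and a
variable $b$ repeated on the bottom. Their subequation is
$[xA_0aA_1aA_2;\ xB_0bB_1bB_2]$. Its two flips at $x$ give
\begin{align}
 &[xB_2aA_2aA_1;\ xB_1bB_0bA_0],\label{eq:f1}\\
 &[xA_1aA_0aB_0;\ xA_2bB_2bB_1].\label{eq:f2}
\end{align}
In both, $x$ stays shared. By the first case and (F1), both are permitted
replacements of $K$.

Suppose that the occurrences of $y$ lie in different gaps of $K$. They cut the
top into two arcs, each containing a variable of $K$. We can choose $x$ in one
arc and an occurrence of $a$ in the other. The two gaps then lie in different
words among $A_0,A_1,A_2$. One of \eqref{eq:f1} and \eqref{eq:f2} sends exactly
one of these two words to the bottom. This makes $y$ shared, and the first case
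applies.

Suppose finally that both occurrences lie in one gap $g$ of $K$. In $Z$ this
gap reads $\beta y\gamma y\alpha$ and lies between $p$ and $n$.
Flip~\eqref{eq:f1} puts $A_2$ in the place of $A_1$, and flip~\eqref{eq:f2}
puts $A_1$ in the place of $A_0$. So we may assume that $g$ lies in $A_0$.
Carry out flip~\eqref{eq:f1} as in the first case, starting from the
representative whose bottom ends with $B_0b$. At some point $b$ takes $xA_0$,
so there is a step $K_1\to K_2$ in which $b$ takes $pg$.

Fill the gaps of $K_1$ as in $Z$, and let $b$ take only $p\beta y\gamma$. The
equation is then $(y\alpha n\cdots,\ b\cdots p\beta y\gamma\bar b)$, which has
the shape~\eqref{eq:shape}. The computation above turns it into
$(n\cdots,\ b\cdots p\gamma\bar b)$, with $y\beta$ inserted before $\bar n$ and
$\alpha y$ after $\bar p$. In $K_2$, the head link joins $g$ to the gap before
$\bar n$, and an end link joins $g$ to the gap after $\bar p$. So we have
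reached $K_2$ with its gaps filled as in $Z'$. Finishing flip~\eqref{eq:f1} and
then undoing it leads to $Z'$.
\end{proof}

By (F1), a flip is thus reversible whenever $Z-y$ is mixed or $y$ is shared
both before and after it.

The \emph{graph} of $Z$ has the cycles as vertices. Each variable is an edge
from the cycle of its start link to the cycle of its end link. Consecutive
labels on a side lie at the ends of an edge, and the links of a shared variable
join the two sides, so the graph is connected. By (F2), a flip at $y$ reverses
$y$, moves the start of $n$ from the end of $y$ to the start of $y$, and moves
the end of $p$ the opposite way. In particular, an edge set containing $y$
keeps its vertices and its connectivity.

\begin{lemma}\label{lem:rotate}
Let $u$ be an occurrence of a variable other than $y$. If its start link lies
on a cycle containing a link of $y$, then at most $N$ flips at $y$ bring $y$
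immediately before $u$. The same holds for its end link and the position
immediately after $u$.
\end{lemma}
\begin{proof}
Follow the cycle from the label next to $u$ until just before the first link of
$y$. This shows that the required gap of $Z-y$ lies on the same cycle of $Z-y$
as a gap containing $y$.

A flip moves one occurrence of $y$ along a start link of $Z-y$ and the other
along an end link. If we never undo the previous flip, each occurrence travels
steadily along its cycle. The process can stop only when both are in the same
gap. If this never happens, each visits every gap of its cycle. Otherwise they
travel in opposite directions on one cycle, and they cannot pass each other on
a link because they use links of different kinds. Running the process in both
directions until they meet then covers the whole cycle.
\end{proof}

\subsection{Removing repeated variables}

\begin{lemma}\label{lem:reduce}
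A mixed cyclic equation with more than $25$ repeated variables leads to a mixed
cyclic equation with fewer repeated variables, and back, in $O(N^3)$ steps.
\end{lemma}
\begin{proof}
We use $O(N^2)$ flips, in the equation or in subequations, all reversible by
Lemma~\ref{lem:flip}. Fix a variable $a$ repeated on the top and a variable $b$
repeated on the bottom. In the first two stages these are never flipped, and
we stop as soon as a flip makes a repeated variable shared.

Let $\Sigma$ be the subequation on the shared variables. Flips of $\Sigma$ keep
all its variables shared, and leave each of its gaps intact and on its side.
They therefore do not affect the links of repeated variables.

\paragraph{Stage 1: four connected repeated edges, other than $a$ and $b$.}
By a \emph{component} we mean a connected component of the subgraph formed by
the repeated variables. A cycle has an even number of links, and it changes
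sides exactly at the links of shared variables. So all degrees in a component
are even, and a component has no bridge.

If a component has at least $12$ edges, deleting $a$ and $b$ leaves a connected
piece with at least four. Otherwise the components containing neither $a$ nor
$b$ have at least four edges in total. It suffices to show how to merge two
such components $\Gamma_1,\Gamma_2$.

For $i=1,2$, take a cycle of $\Sigma$ with a gap containing a variable of
$\Gamma_i$. All labels in the gaps of this cycle lie at vertices of $\Gamma_i$,
so the two cycles are distinct. Take a shortest path between them in the graph
of $\Sigma$. If it begins with two edges $s,t$, flip $s$ in $\Sigma$ until it
first crosses $t$. This happens because the occurrences of $s$ stay on opposite
sides and never meet. That flip moves the near end of $t$ to the first vertex
of the path, and so shortens the path. Eventually a shared variable $s$ joins
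the two components. Say that it starts in $\Gamma_2$ and ends in $\Gamma_1$.

By Lemma~\ref{lem:rotate}, bring a variable of $\Gamma_1$ immediately after the
top occurrence of $s$. Then bring a variable of $\Gamma_2$ immediately before
the bottom occurrence. Now flip $s$ across these neighbors $n\in\Gamma_1$ and
$p\in\Gamma_2$. It stays shared, and $n$ now joins $\Gamma_2$ to $\Gamma_1$.
Neither $n$ nor $p$ was a bridge, so the two components have merged.

\paragraph{Stage 2: a long run.}
From now on we ignore labels when speaking of neighbors. A \emph{run} is a
maximal factor consisting of repeated variables. Order the four edges
$y_1,\dots,y_4$ so that each initial segment is connected, and fix an
occurrence of $y_1$. For $k=2,3,4$ in turn, $y_k$ has a vertex in common with
an earlier $y_j$. Use Lemma~\ref{lem:rotate} to bring $y_k$ next to an
occurrence of $y_j$ in the run of the fixed occurrence. These flips keep the
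later initial segments connected. We obtain a run $R$ with at least four
distinct variables. By symmetry, let it be on the top.

\paragraph{Stage 3: shortening the list of repeated variables.}
The variable $b$ is still never flipped, and at least three variables remain
repeated on the top. If one or two flips make one of the latter shared, we are
done. So we may assume the following two statements, both now and whenever we
have modified the equation without changing the number of repeated variables.
\begin{enumerate}
\item[(I)] For an occurrence $u$ of a variable repeated on the top, $\suc(u)$
is shared if and only if $\pre(\bar u)$ is shared.
\item[(II)] Let $r_1r_2r_3$ be consecutive occurrences of repeated variables on
the top, with $r_2\ne\bar r_1$ and $\suc(\bar r_1)\ne\bar r_2$. If
$u=\pre(\bar r_1)$, then $\suc(\bar u)$ is repeated.
\end{enumerate}
Statement (I) follows from (F3). For (II), statement (I) shows that $u$ and
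$\pre(\bar r_2)$ are repeated, and the hypotheses show that neither is $r_1$ or
$\bar r_1$. Flip $r_1$ across $r_2$ and $u$. The next flip crosses
$\pre(\bar r_2)$ and $\suc(\bar u)$. If the latter were shared, this would make
$r_1$ shared.

Write $R=r_1r_2r_3\cdots$, and let $s$ be the shared variable before $R$. By
(I), $\suc(\bar r_1)$ is shared, and hence $r_2\ne\bar r_1$. Let $C$ be the
longest word of shared variables that ends with $s$ and is a factor of both
sides. We first reduce to the case $C=s$.

Suppose that $C\ne s$ and that some shared variable is not in $C$. Flip $s$ in
$\Sigma$, taking for $\alpha$ the gap that contains $R$. Then $R$ follows the
previous variable of $C$, and the new word $C$ is one variable shorter. Repeat
this as long as possible.

If instead $C$ contains all shared variables, we treat it as a single variable
$s$. Both of its neighbors are repeated, so only Case~A below arises. The one
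flip at $s$ needed there, and its inverse, can be performed with $C$ in place
of $s$. To do so, take a representative $wAC=CBw$, and let $C$ play the part of
the auxiliary variable and $w$ that of $s$. Apply the computation
for~\eqref{eq:shape}, which does not rename the auxiliary variable, and rotate
back to the form $wA'C=CB'w$.

So let $C=s$, and let $p$ be the predecessor of $s$ on the bottom. If $p$ is
shared, put $t=\suc(\bar p)$. Then $t\ne s$.

\emph{Case A: $p$ is repeated.} Flip $s$ across $r_1$ and $p$. It stays shared
and lands before $\bar r_1$. Now $\suc(r_1)=r_2$ is repeated while
$\pre(\bar r_1)$ is shared, contrary to (I).

\emph{Case B: $p$ is shared and $t$ is repeated.} By (I), $\suc(\bar t)$ is
shared. Flip $t$ across $\suc(\bar t)$ and $\bar p$. It stays repeated and lands
between $p$ and $s$ on the bottom. The run after $s$ still has at least three
distinct variables, and Case~A applies.

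\emph{Case C: $p$ and $t$ are shared.} By (I), $u=\pre(\bar r_1)$ is repeated.
Flip $s$ across $r_1$ and $p$, and then across $t$ and $u$. These flips are
reversible, since the variables $p,r_1,b$ make the equation without $s$ mixed.
Afterwards $s$ is shared again. On the top it has moved from before $r_1$ to
immediately after $\bar u$.

If $\bar u\ne r_2$, the hypotheses of (II) still hold. Indeed, $r_1r_2r_3$ is
still a factor, and $\suc(\bar r_1)$ is shared or is $r_1$. But
$\suc(\bar u)=s$ is shared, a contradiction. If $\bar u=r_2$, then $\pre(u)$ was
repeated by (I). It is unchanged unless $u=r_3$, which would mean
$R=r_1r_2\bar r_2\bar r_1$, a run with only two variables. So $\pre(u)$ is
repeated while $\suc(r_2)=s$ is shared, contrary to (I).

In every case, therefore, some flip reduces the number of repeated variables,
and the resulting equation is mixed.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:types}}
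A standard clean equation $S$ represents a mixed cyclic equation with the same
links. By Lemma~\ref{lem:reduce}, the latter leads to a mixed cyclic equation
$Z$ with at most $25$ repeated variables, and back, in $O(N^4)$ steps.

Consider a cycle that contains neither the tail link of $S$ nor a link of a
repeated variable of $Z$. Its labels lie alternately on the two sides, so its
reflection changes the side of each of them. Choose $g_S\in\mathcal G$,
supported on these cycles, so that in $g_SZ$ the label numbered $0$ on each of
them lies on the top. Name the variables of $g_SZ$ by their end links, and
record the following data:
\begin{enumerate}
\item the repeated variables, with the labels before and after each of their
occurrences;
\item the side of the label numbered $0$ on each remaining cycle, of which
there are at most $51$;
\item one shared variable $x$.
\end{enumerate}
There are $N^{O(1)}$ possible records. A cycle changes sides exactly at the
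links of shared variables, so the record determines the side of every label.
It also determines the gaps of the subequation on the shared variables, the
occurrence that each gap follows, and the links between the gaps.

Take the representative $xAw=wBx$ of $g_SZ$, and pass to its subequation on the
shared variables, including $w$. This subequation is clean and irreducible.
For a fixed record, all such subequations satisfy the hypotheses of
Theorem~\ref{thm:rauzy}, so they fall into at most $3N$ classes. The
\emph{type} of $S$ is its record together with this class.

Suppose that $S$ and $S'$ have the same type. By Theorem~\ref{thm:linear},
their subequations are joined by $O(N^{12})$ left steps. The corresponding
representatives are therefore joined by $O(N^{13})$ steps. It follows that
$\poly(N)$ left and right steps lead from $g_SS$ to $g_{S'}S'$, up to renaming
the variables. These two equations are standard and compatible, and
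Lemma~\ref{lem:twosided} completes the proof. \qed

\section{Conclusion and future work}\label{sec:end}

In the Nielsen graph of any quadratic equation, every reachable equation is
within polynomial distance. Although $R$-operations can recur indefinitely on
a path, polynomially many always suffice to join its endpoints. For
unconstrained quadratic systems this gives singly exponential solutions and NP
certificates.

We have not determined the correct degree of the polynomial. Nor does the
proof decide whether satisfiable quadratic equations always have solutions of
polynomial length, since each transformation may double a length. Finally,
Theorem~\ref{thm:main} puts reachability between two given quadratic equations
in NP. It would be interesting to know whether reachability by size-preserving
transformations can be decided in polynomial time.

\begin{thebibliography}{99}\small
\bibitem{aht} I.~Agol, J.~Hass, and W.~Thurston. The computational complexity
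of knot genus and spanning area. \emph{Trans. Amer. Math. Soc.} 358, 2006.
\bibitem{b1} C.~Boissy. Classification of Rauzy classes in the moduli space of
Abelian and quadratic differentials. \emph{Discrete Contin. Dyn. Syst.} 32,
2012. arXiv:0904.3826.
\bibitem{b2} C.~Boissy. Labeled Rauzy classes and framed translation surfaces.
\emph{Ann. Inst. Fourier} 63, 2013. arXiv:1010.5719.
\bibitem{dn} C.~Danthony and A.~Nogueira. Measured foliations on nonorientable
surfaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 23, 1990.
\bibitem{dm} J.~D. Day and F.~Manea. On the structure of solution sets to
regular word equations. \emph{ICALP 2020}, LIPIcs 168, article 124.
\bibitem{dmn} J.~D. Day, F.~Manea, and D.~Nowotka. Upper bounds on the length
of minimal solutions to certain quadratic word equations. \emph{MFCS 2019}.
\bibitem{hkk} F.~Haiden, L.~Katzarkov, and M.~Kontsevich. Flat surfaces and
stability structures. \emph{Publ. Math. IH\'ES} 126, 2017.
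\bibitem{kz} M.~Kontsevich and A.~Zorich. Connected components of the moduli
spaces of Abelian differentials with prescribed singularities. \emph{Invent.
Math.} 153, 2003.
\bibitem{lm} A.~W. Lin and R.~Majumdar. Quadratic word equations with length
constraints, counter systems, and Presburger arithmetic with divisibility.
\emph{Log. Methods Comput. Sci.} 17(4), 2021.
\bibitem{lym} I.~G. Lysenok and A.~G. Myasnikov. A polynomial bound on
solutions of quadratic equations in free groups. \emph{Proc. Steklov Inst.
Math.} 274, 2011.
\bibitem{makanin} G.~S. Makanin. The problem of solvability of equations in a
free semigroup. \emph{Mat. Sbornik} 103, 1977.
\bibitem{plandowski} W.~Plandowski. Satisfiability of word equations with
constants is in PSPACE. \emph{J. ACM} 51, 2004.
\bibitem{pr} W.~Plandowski and W.~Rytter. Application of Lempel--Ziv encodings
to the solution of word equations. \emph{ICALP 1998}.
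\bibitem{rauzy} G.~Rauzy. \'Echanges d'intervalles et transformations
induites. \emph{Acta Arith.} 34, 1979.
\bibitem{rd} J.~M. Robson and V.~Diekert. On quadratic word equations.
\emph{STACS 1999}.
\bibitem{yonemoto} Y.~Yonemoto. Quadratic word equations with a linear side:
polynomial Nielsen graph diameter and NP-completeness. arXiv:2609.21785, 2026.
\end{thebibliography}
\end{document}
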